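\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sn}{^{(n)}}
\newcommand{\Wt}{W^{(\infty)}}
\newcommand{\Wc}{\mathcal W^{(\infty)}}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\rr}{\mathsf r}
\newcommand{\convlaw}{\overset{\mathrm{law}}{\longrightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random truncations of arbitrary unitary matrices]{Random truncations of arbitrary unitary matrices and bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60F17}
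\keywords{Unitary matrices, random truncation, bivariate Brownian bridge, linear statistics, invariance principle}

\begin{abstract}
Let $U$ be any unitary matrix of order $n$, and keep its rows with probability $s$ and its columns with probability $t$, independently. The squared Frobenius norm of the submatrix, centered and divided by $\sqrt n$, is known to converge to a two-parameter Gaussian process $\Wc$ when $U$ is Haar distributed or has entries of constant modulus. We prove that for arbitrary unitary matrices it converges if and only if $\rho_n=n^{-1}\sum|U_{ij}|^4$ has a limit $\rho$. The limiting process is $\Wc$ plus $\sqrt\rho$ times an independent tied-down bivariate bridge. The coupling distance to $\Wc$ is of exact order $\sqrt{\rho_n}+n^{-1/2}\log n$. When $\rho_n\to0$, the functional limit theorem extends to all linear spectral statistics whose test function has a H\"older derivative. We also show that the normalized second order term of the squared norm is always tight, and we find all its possible limits. The two quenched conjectures of Beffara, Donati-Martin and Rouault follow.
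\end{abstract}

\maketitle

\section{Introduction}

Start from a unitary matrix $U$ of order $n$. Keep each row with probability $s$ and each column with probability $t$, all choices being independent, and call $\mathcal U^{s,t}$ the resulting submatrix. Farrell \cite{Far} showed that, for the discrete Fourier transform (DFT) matrix and for Haar matrices, the spectral distribution of $\mathcal U^{s,t}(\mathcal U^{s,t})^*$ tends to the generalized Kesten--McKay law. This was extended to complex Hadamard matrices by Anderson and Farrell \cite{AF}, and to incoherent tight frames by Kunisky \cite{Kun}.

The trace $\mathcal T\sn_{s,t}$ of this matrix can be viewed as a process in $(s,t)$. For deterministic truncations its fluctuations are described by the tied-down bivariate Brownian bridge $\Wt$, as shown by Chapuy \cite{Cha} for random permutations and by Donati-Martin and Rouault \cite{DR1} for Haar matrices. For random truncations, Donati-Martin and Rouault \cite{DR2} proved that
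\begin{equation}\label{old}
n^{-1/2}\big(\mathcal T\sn-\E\mathcal T\sn\big)\convlaw\Wc ,
\end{equation}
where $\Wc$ is another Gaussian process, in two cases: when $U$ is Haar distributed in $\mathbb U(n)$ or $\mathbb O(n)$, and when all $|U_{ij}|^2$ equal $1/n$. In the Haar case they also found the finite-dimensional limits of the second order term $\mathcal Z\sn$.

Beffara, Donati-Martin and Rouault \cite{BDR} then obtained the functional convergence of this term by subordination. Their method averages over $U$ and needs the law of $(|U_{ij}|^2)$ to be invariant under permutations of rows and of columns. In \cite[Sec.~5]{BDR} they asked how large the set $\mathcal E$ of deterministic sequences satisfying \eqref{old} is. They conjectured that it contains almost every sequence of Haar matrices (Conjecture 2), and made a similar conjecture for a single column (Conjecture 1).

Here we remove all assumptions on $U$. At the first order, the limit depends on $U$ only through the mean inverse participation ratio $\rho_n=n^{-1}\sum_{i,j}|U_{ij}|^4$. In particular $\mathcal E$ is exactly the set of sequences with $\rho_n\to0$. We find the order of magnitude of the error in \eqref{old} for every $U$. We also show that $\rho_n\to0$, at any speed, is enough to extend \eqref{old} from the trace to smooth linear statistics. At the second order there is a much larger family of limits, some of them with jumps. We determine this family and give a necessary and sufficient condition for convergence.

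For fixed $(s,t)$ the second order term is a bilinear form in independent variables. Limit theorems for such forms are classical \cite{Rot,dJ}. The closest result we know is that of Bhattacharya, Das, Mukherjee and Mukherjee \cite{BDMM}, who found all limit laws of real-valued quadratic forms with coefficients in $\{0,1\}$. Like them, we order the rows by size and treat the large ones separately. The mixture of Brownian bridges and uniformly located jumps in our limits goes back, for one parameter, to Kallenberg's theory of processes with exchangeable increments \cite{Kal1}. Series of products of bridges appear in his representation of continuous exchangeable sheets \cite[Ch.~8]{Kal2}. What we add is the two-parameter limit theory in the Skorokhod space, for arbitrary coefficients, and the fact that unitary matrices produce all the limits.

Sec.~2 fixes the notations and Sec.~3 contains the statements, which are proved in Sec.~4. The estimates needed there are gathered in Sec.~5. The main ones are a maximal inequality which does not depend on the dimension, and a bound in terms of $\rho_n$ for traces of alternating products. The Appendix proves a known fact on the DFT matrix which is used to construct examples.

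\section{Notations}

For a vector, $|x|$ is the Euclidean norm and $|x|_\infty$ the largest modulus of a coordinate. For a matrix, $\|A\|$ is the operator norm, $\|A\|_2$ the Frobenius norm, and $\delta(A)\le\|A\|$ the largest Euclidean norm of a row or a column. For a function, $\|\cdot\|_\infty$ is the uniform norm. The letters $c,K$ denote positive constants which may change from line to line. They are absolute unless they carry subscripts. Processes converge in the Skorokhod spaces $D([0,1])$ and $D([0,1]^2)$, see \cite{Bil,BW}.

\subsection{The main statistics}
Let $U=U\sn\in\mathbb U(n)$. It is deterministic unless we say otherwise. Set
\[
P=\big(|U_{ij}|^2\big)_{i,j\le n},\qquad V=\big(|U_{ij}|^2-n^{-1}\big)_{i,j\le n},\qquad \rho_n=n^{-1}\|P\|_2^2 .
\]
Since $P$ is doubly stochastic, $\|P\|=1$ and $1/n\le\rho_n\le\max_{i,j}|U_{ij}|^2\le 1$.

Let $R_i,C_j$ $(i,j\ge1)$ be independent and uniform on $[0,1]$, and independent of $U$ when $U$ is random. Put
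\begin{gather*}
\xi_i(s)=\mathbf 1_{R_i\le s}-s,\qquad \eta_j(t)=\mathbf 1_{C_j\le t}-t,\\
G\sn=n^{-1/2}\sum_{i\le n}\xi_i,\qquad F\sn=n^{-1/2}\sum_{j\le n}\eta_j .
\end{gather*}
For real vectors $x,y$ and a real matrix $A=(a_{ij})$ we write
\begin{equation}\label{defZ}
\xi[x]=\sum_ix_i\xi_i,\quad \eta[y]=\sum_jy_j\eta_j,\quad Z_A(s,t)=\sum_{i,j}a_{ij}\xi_i(s)\eta_j(t).
\end{equation}
The process of \cite{DR2} and its normalized version are
\[
\mathcal T\sn_{s,t}=\sum_{i,j\le n}|U_{ij}|^2\mathbf 1_{R_i\le s}\mathbf 1_{C_j\le t},\qquad \mathcal X\sn=n^{-1/2}\big(\mathcal T\sn-\E\mathcal T\sn\big).
\]
Here $\E\mathcal T\sn_{s,t}=nst$. With $\mathcal Z\sn=Z_P$, $\mathcal V\sn=Z_V$ and $(u\otimes v)(s,t)=u(s)v(t)$, we have, as in \cite{DR2,BDR},
\begin{equation}\label{anova}
\mathcal X\sn_{s,t}=tG\sn_s+sF\sn_t+n^{-1/2}\mathcal Z\sn_{s,t},\qquad \mathcal Z\sn=G\sn\otimes F\sn+\mathcal V\sn .
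\end{equation}

Consider the projections $\pp_s=\diag(\mathbf 1_{R_i\le s})$ and $\qq_t=U\diag(\mathbf 1_{C_j\le t})U^*$. For a continuous real function $f$ on $[0,1]$ with $f(0)=0$, let
\[
\mathcal T\sn_{s,t}(f)=\Tr f\big(\mathcal U^{s,t}(\mathcal U^{s,t})^*\big)=\Tr f(\pp_s\qq_t\pp_s)=\Tr f(\qq_t\pp_s\qq_t),
\]
and $\mathcal X\sn(f)=n^{-1/2}(\mathcal T\sn(f)-\E\mathcal T\sn(f))$. Set $\Phi_f(s,t)=\tau(f(\pp\qq\pp))$, where $\pp,\qq$ are free projections of traces $s,t$ for a tracial state $\tau$. This is the Kesten--McKay integral (see e.g.\ \cite{AF})
\[
\Phi_f(s,t)=(s+t-1)_+f(1)+\int_{x_-}^{x_+}f(x)\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\,dx ,
\]
with $x_\pm=(\sqrt{s(1-t)}\pm\sqrt{t(1-s)})^2$. For $f(x)=x$ we recover $\mathcal T\sn$, and $\Phi_f=st$.

Finally, let $\mathcal P_p$ be the set of partitions of $\{1,\dots,p\}$ without singletons. For $\pi,\pi'\in\mathcal P_p$ put
\[
S_{\pi,\pi'}(A)=\sum_{\mathbf i,\mathbf j}a_{i_1j_1}\cdots a_{i_pj_p},
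\]
where $\mathbf i$ runs over the multi-indices which are constant on each block of $\pi$, and $\mathbf j$ over those which are constant on each block of $\pi'$. These are the weighted homomorphism counts of bipartite multigraphs with all degrees at least $2$. They include $\Tr(AA^T)^q$ for every $q\ge1$.

\subsection{Gaussian processes and bridges}
Let $g(s,s')=s\wedge s'-ss'$. We denote by $B,B',B_k,B'_k$ $(k\ge1)$ Brownian bridges, whose covariance is $g$. The tied-down bridge $\Wt$ is the continuous centered Gaussian process of covariance $g(s,s')g(t,t')$. All these processes are independent of each other and of $(R_i),(C_j)$. The limit in \eqref{old} is
\[
\Wc(s,t)=tB(s)+sB'(t).
\]

To describe the second order limits, we extend \eqref{defZ} to indices in $\mathbb Z^*=\mathbb Z\setminus\{0\}$ by setting
\[
\xi_{-k}=B_k,\qquad\eta_{-k}=B'_k\qquad(k\ge1).
\]
Positive indices thus carry one jump, and negative indices carry a Brownian bridge. Ordinary finite vectors and matrices are indexed by positive integers and completed by zeros. We show in Lemma \ref{lmax} that, for finitely supported $x$ and $M$,
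\begin{equation}\label{max}
\E\|\xi[x]\|_\infty^2\le8|x|^2,\qquad \tfrac1{16}\|M\|_2^2\le\E\|Z_M\|_\infty^2\le64\|M\|_2^2 .
\end{equation}
Hence $\xi[x]$, $\eta[x]$ and $Z_M$ are defined by continuity for all $x\in\ell^2(\mathbb Z^*)$ and $M\in\ell^2(\mathbb Z^*\times\mathbb Z^*)$. They satisfy \eqref{max}, have paths in the Skorokhod space, and are almost surely continuous at any given point.

\section{Convergence in distribution}

We begin with the first order behavior of the trace.

\begin{thm}\label{first}
Let $U\sn\in\mathbb U(n)$ be arbitrary, either deterministic or random and independent of the truncation.
\begin{enumerate}
\item $\mathcal X\sn$ converges in distribution if and only if $\rho_n$ does. If $\rho_n\convlaw\rho$, then
\[
\mathcal X\sn\convlaw\Wc+\sqrt\rho\,\Wt ,
\]
with $\rho,\Wc,\Wt$ independent. In particular, \eqref{old} holds if and only if $\rho_n\to0$ in probability.
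\item Let $d_n$ be the infimum of $\E\|\mathcal X\sn-\Wc\|_\infty$ over all couplings of the two processes. For every $n$,
\[
c\Big(\E\sqrt{\rho_n}+\frac{\log n}{\sqrt n}\Big)\le d_n\le K\Big(\E\sqrt{\rho_n}+\frac{\log n}{\sqrt n}\Big).
\]
\end{enumerate}
\end{thm}

In the DFT and Haar models $\E\rho_n\le3/n$, so we recover the theorem of \cite{DR2}. Permutation matrices have $\rho_n=1$. Every $\rho\in[0,1]$ occurs: take the direct sum of the identity of order $\lfloor\rho n\rfloor$ and a DFT matrix.

The same condition governs the other linear statistics.

\begin{thm}\label{linear}
For deterministic $U\sn\in\mathbb U(n)$, the following are equivalent.
\begin{enumerate}
\item $\rho_n\to0$.
\item For every $f:[0,1]\to\mathbb R$ with $f(0)=0$ and H\"older continuous derivative,
\[
\mathcal X\sn(f)\convlaw\Big(\partial_s\Phi_f(s,t)\,B(s)+\partial_t\Phi_f(s,t)\,B'(t),\ s,t\in[0,1]\Big).
\]
\end{enumerate}
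\end{thm}

The proof shows that $\Phi_f$ is of class $C^1$ on $[0,1]^2$. Condition (1) holds as soon as $\max|U_{ij}|\to0$, for instance for direct sums of DFT matrices whose orders grow arbitrarily slowly.

We turn to the second order. By \eqref{max}, the right normalizations of $\mathcal Z\sn$ and $\mathcal V\sn$ are $\|P\|_2$ and $\|V\|_2$. The next theorem covers both, through the choices $A_n=P/\|P\|_2$ and, when $V\ne0$, $A_n=V/\|V\|_2$.

\begin{thm}\label{second}
Let $A_n$ be finite real matrices with $\|A_n\|_2=1$ and singular values $\lambda_{1,n}\ge\lambda_{2,n}\ge\cdots$.
\begin{enumerate}
\item The sequence $Z_{A_n}$ is tight in $D([0,1]^2)$. Each of its limit points is distributed as
\begin{equation}\label{general}
Z_M+\sigma\Wt,\qquad M\in\ell^2(\mathbb Z^*\times\mathbb Z^*),\quad\sigma\ge0,\quad\|M\|_2^2+\sigma^2=1 .
\end{equation}
\item It converges in distribution if and only if $S_{\pi,\pi'}(A_n)$ converges for all $p\ge2$ and $\pi,\pi'\in\mathcal P_p$.
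\item It converges to a continuous process if and only if $\delta(A_n)\to0$ and each $\lambda_{k,n}$ has a limit $\lambda_k$. The limiting process is then
\begin{equation}\label{cont}
\sum_k\lambda_k\,B_k\otimes B'_k+\Big(1-\sum_k\lambda_k^2\Big)^{1/2}\Wt .
\end{equation}
It converges to a Gaussian process if and only if $\|A_n\|\to0$.
\item Every process \eqref{general} is the limit in distribution of $\mathcal V\sn/\|V\|_2$ for suitable $U\sn\in\mathbb U(n)$, as $n\to\infty$ along the primes.
\end{enumerate}
\end{thm}

Since $\|P\|=1$, part (3) shows that $(n\rho_n)^{-1/2}\mathcal Z\sn\convlaw\Wt$ if and only if $\sum|U_{ij}|^4\to\infty$. Haar matrices lie in the opposite regime. Put $\beta'=1$ in the unitary case and $\beta'=1/2$ in the orthogonal case.

\begin{cor}\label{haar}
Let $U\sn$ be Haar distributed in $\mathbb U(n)$ for all $n$, or in $\mathbb O(n)$ for all $n$, with any joint law. For almost every realization of $(U\sn)$, the following convergences hold with respect to the truncation alone:
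\begin{gather}
\sqrt n\sum_{i\le n}|U_{i1}|^2\xi_i\convlaw\sqrt{1+\beta'^{-1}}\,B,\label{c1}\\
\mathcal X\sn\convlaw\Wc,\label{c2}\\
\mathcal Z\sn\convlaw\sqrt{\beta'^{-1}}\,\Wt+B\otimes B'.\label{c3}
\end{gather}
\end{cor}

Statements \eqref{c1} and \eqref{c2} are Conjectures 1 and 2 of \cite{BDR}. Statement \eqref{c3} is the quenched form of the second order limit of \cite{DR2,BDR}.

\begin{rem}
When $\rho_n$ does not tend to $0$, the proof of Theorem \ref{linear} still gives the tightness of $\mathcal X\sn(f)$. We do not identify its limits in that case unless $f$ is linear.
\end{rem}

\section{Proofs}

We use the lemmas of Sec.~5, whose proofs do not depend on the present section.

\subsection{A joint invariance principle}

\begin{prop}\label{core}
Let $N_n$ be finite real matrices with $\|N_n\|\to0$ and $\|N_n\|_2\to\sigma$. For $1\le k\le k_0$, let $x_{k,n},y_{k,n}\in\ell^2$ be supported on the positive integers, with
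\[
|x_{k,n}|_\infty+|y_{k,n}|_\infty\to0,\qquad\langle x_{k,n},x_{l,n}\rangle\to\Sigma_{kl},\qquad\langle y_{k,n},y_{l,n}\rangle\to\Sigma'_{kl}.
\]
Then
\[
\big(Z_{N_n},(\xi[x_{k,n}])_k,(\eta[y_{k,n}])_k\big)\convlaw\big(\sigma\Wt,(b_k)_k,(b'_k)_k\big).
\]
The three components of the limit are independent, and $(b_k)$, $(b'_k)$ are continuous centered Gaussian processes with covariances $\Sigma_{kl}g(s,s')$ and $\Sigma'_{kl}g(t,t')$.
\end{prop}

\begin{proof}
By \eqref{max} we may assume that the vectors have finite supports.

\emph{Finite-dimensional marginals.} As in \cite{DR2}, we condition on the rows. Let $u_n(s)=N_n^T(\xi_i(s))_i$, so that $Z_{N_n}(s,t)=\eta[u_n(s)](t)$, and let $H=N_nN_n^T$. The variable
\[
\langle u_n(s),u_n(s')\rangle=\sum_{i,i'}H_{ii'}\xi_i(s)\xi_{i'}(s')
\]
has mean $\|N_n\|_2^2g(s,s')$ and variance at most $K\|H\|_2^2\le K\|N_n\|^2\|N_n\|_2^2$. It thus tends to $\sigma^2g(s,s')$ in probability. Moreover
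\begin{gather*}
\E\langle u_n(s),y_{k,n}\rangle^2\le|N_ny_{k,n}|^2\to0,\\
\E|u_n(s)|_\infty^4\le K\sum_j|N_ne_j|^4\le K\|N_n\|^2\|N_n\|_2^2\to0,
\end{gather*}
where $(e_j)$ is the canonical basis.

Take finitely many variables $\eta[v](t)$, each $v$ being some $u_n(s)$ or some $y_{k,n}$. Given $(R_i)$, they form a sum over $j$ of independent centered vectors, with coordinates bounded by $\max_v|v|_\infty$. Their covariances are $\langle v,v'\rangle g(t,t')$. By Lindeberg's theorem, their conditional characteristic function converges in probability to that of the corresponding marginal of $(\sigma\Wt,(b'_k))$. This limit is deterministic. The processes $\xi[x_{k,n}]$ depend only on $(R_i)$, and their marginals converge to those of $(b_k)$, again by Lindeberg's theorem. This gives joint convergence and independence.

\emph{Tightness.} Let $\Pi_m$ be the discretization operator of Lemma \ref{lmod}. For fixed $m$, the images of our processes under $\Pi_m$ converge jointly, by the first step. Since $\delta(N_n)\le\|N_n\|$, that lemma gives
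\[
\lim_m\limsup_n\E\|Z_{N_n}-\Pi_mZ_{N_n}\|_\infty^4=0,
\]
and likewise for $\xi[x_{k,n}]$ and $\eta[y_{k,n}]$. The limiting processes are continuous, so \cite[Thm.~3.2]{Bil} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{first}}
(1) Let $\mathbf e=n^{-1/2}(1,\dots,1)^T\in\mathbb R^n$. Suppose first that $U\sn$ is deterministic and that $\rho_n\to\rho$ along a subsequence. Apply Proposition \ref{core} with $N_n=n^{-1/2}P$ and $x_{1,n}=y_{1,n}=\mathbf e$. This is possible because $\|N_n\|=n^{-1/2}$ and $\|N_n\|_2^2=\rho_n$. By \eqref{anova}, $\mathcal X\sn\convlaw\Wc+\sqrt\rho\,\Wt$ along that subsequence.

Let $\phi$ be bounded and continuous on $D([0,1]^2)$. The function $\Psi(r)=\E\phi(\Wc+\sqrt r\,\Wt)$ is continuous on $[0,1]$. By compactness of $[0,1]$, the previous paragraph implies
\[
\sup_{U\in\mathbb U(n)}\big|\E\phi(\mathcal X\sn)-\Psi(\rho_n)\big|\to0 .
\]
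Integrating over $U$ proves the convergence when $\rho_n\convlaw\rho$, also along subsequences.

For the converse, consider the functional
\[
\ell(z)=z(\tfrac12,\tfrac12)-\tfrac12z(\tfrac12,1)-\tfrac12z(1,\tfrac12).
\]
It vanishes on $\Wc$, so $\ell(\Wc+\sqrt\rho\,\Wt)=\sqrt\rho\,\Wt(\frac12,\frac12)$. The characteristic function of this variable is $\E e^{-\theta^2\rho/32}$, which determines the law of $\rho$. Hence, if $\mathcal X\sn$ converges, all limit points of the laws of $\rho_n$ coincide. If the limit is $\Wc$, they equal the point mass at $0$.

(2) By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, there is a coupling with
\[
\PP\big(\sqrt n\|G\sn-B\|_\infty>K\log n+x\big)\le Ke^{-cx}\qquad(x\ge0).
\]
Couple $F\sn$ and $B'$ in the same way, independently. Then \eqref{anova} and \eqref{max} give $d_n\le Kn^{-1/2}(1+\log n)+8\E\sqrt{\rho_n}$. This is the upper bound, since $\rho_n\ge1/n$.

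Now take any coupling. We have $|\ell(z)|\le2\|z\|_\infty$ and $\ell(\mathcal X\sn-\Wc)=n^{-1/2}\zeta$, where $\zeta=Z_P(\frac12,\frac12)$. For fixed $U$, H\"older's inequality and \eqref{khin} give
\[
\E|\zeta|\ge(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}\ge c\|P\|_2 .
\]
Therefore $d_n\ge c\,\E\sqrt{\rho_n}\ge c\,n^{-1/2}$.

On the side $t=1$, the two processes reduce to $G\sn$ and $B$. Cut $[0,1]$ into $m\ge2$ equal intervals. The increments of $G\sn$ on them are all at least $-\sqrt n/m$. Those of $B$ are distributed as $m^{-1/2}(\gamma_k-\bar\gamma)$, where the $\gamma_k$ are independent standard Gaussian variables and $\bar\gamma$ is their average. Looking at the smallest increment of $B$, we obtain
\[
2d_n\ge c\sqrt{\frac{\log m}{m}}-\frac{\sqrt n}m .
\]
Choose $m=\lceil an/\log n\rceil$, with $a$ a large absolute constant. This gives $d_n\ge c\,n^{-1/2}\log n$ for $n$ larger than an absolute constant. The remaining $n$ are covered by $d_n\ge c\,n^{-1/2}$. \qed

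\subsection{Proof of Theorem \ref{linear}}
Taking $f(x)=x$ and using Theorem \ref{first}, we see that (2) implies (1). We now assume (1).

\subsubsection{Finite-dimensional marginals}
Let first $f$ be a polynomial of degree $k$ with $f(0)=0$. We reduce its trace to traces of alternating products, as in \cite{Kun}. If $\pp,\qq$ are projections, $x=\pp-s$ and $y=\qq-t$, then
\[
x^2=(1-2s)x+s(1-s),\qquad y^2=(1-2t)y+t(1-t).
\]
Using these relations and cyclicity to shorten words, we get for every trace $\tau$
\begin{equation}\label{words}
\tau(f(\pp\qq\pp))=a_0\tau(1)+a_1\tau(x)+a_2\tau(y)+\sum_{l=1}^kb_l\,\tau((xy)^l),
\end{equation}
where $a_0,a_1,a_2,b_l$ are polynomials in $(s,t)$ which depend only on $f$.

To identify $a_0$ and $a_1$, let $s,t\in(0,1)$ and take $\pp,\qq$ free, of traces $s+\varepsilon$ and $t$. Then $x=x^\circ+\varepsilon$ with $x^\circ$ centered. Alternating words in $x^\circ$ and $y$ have trace zero, so
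\[
\tau((xy)^l)=\tau((x^\circ y)^l)+l\varepsilon\,\tau(y(x^\circ y)^{l-1})+O(\varepsilon^2)=O(\varepsilon^2).
\]
Thus $\Phi_f(s+\varepsilon,t)=a_0+a_1\varepsilon+O(\varepsilon^2)$. Hence $a_0=\Phi_f$ and $a_1=\partial_s\Phi_f$, and similarly $a_2=\partial_t\Phi_f$. These identities extend to $[0,1]^2$ by continuity. With $X=\pp_s-s$ and $Y=\qq_t-t$, formula \eqref{words} becomes
\begin{equation}\label{expansion}
\mathcal T\sn_{s,t}(f)=n\Phi_f+\sqrt n\big(\partial_s\Phi_f\,G\sn_s+\partial_t\Phi_f\,F\sn_t\big)+\sum_{l=1}^kb_l\Tr(XY)^l .
\end{equation}
By Lemma \ref{lalt}, the mean and the variance of the last sum are at most $K_fn\rho_n=o(n)$ in absolute value. This proves the convergence of the marginals for polynomials. It also shows that $n^{-1}\E\mathcal T\sn(f)\to\Phi_f$.

Taking expectations in \eqref{lip} and passing to the limit, we get
\[
|\partial_s\Phi_f|\le\|f'\|_\infty,\qquad|\partial_t\Phi_f|\le\|f'\|_\infty
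\]
for polynomials. By density, $\Phi_f$ is $C^1$ and satisfies the same bounds for every $f\in C^1$ vanishing at $0$. Together with \eqref{apriori}, this allows us to approximate $f$ by polynomials in the $C^1$ norm, uniformly in $n$. The marginals therefore converge for all such $f$.

\subsubsection{Tightness}
Let $f'$ be H\"older of exponent $\alpha\in(0,1]$. Let $\widetilde{\mathcal X}\sn$ be the piecewise bilinear interpolation of $\mathcal X\sn(f)$ from the grid of mesh $1/n$. It vanishes at the origin. By Lemma \ref{lincr} applied to grid points,
\[
\|\widetilde{\mathcal X}\sn_w-\widetilde{\mathcal X}\sn_{w'}\|_{L^p}\le K_{p,f}\,|w-w'|_\infty^{\alpha/48}\qquad\text{for all }w,w'\in[0,1]^2 .
\]
Kolmogorov's criterion, with $p>96/\alpha$, shows that $\widetilde{\mathcal X}\sn$ is tight in $C([0,1]^2)$.

Let $\nu^*$ be the largest number of points of $(R_i)_{i\le n}$, or of $(C_j)_{j\le n}$, in one interval of the grid. By \eqref{lip},
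\[
\|\mathcal X\sn(f)-\widetilde{\mathcal X}\sn\|_\infty\le Kn^{-1/2}\|f'\|_\infty(1+\nu^*).
\]
This tends to $0$ in probability, because $\PP(\nu^*\ge m)\le2n/m!$. \qed

\subsection{Proof of Theorem \ref{second}}

\subsubsection{Tightness and limit points}
We show that every subsequence has a further subsequence converging to a process \eqref{general}. Permuting rows or columns does not change the law of $Z_{A_n}$, so we order both by decreasing norm. The $i$-th row and the $i$-th column then have norm at most $i^{-1/2}$.

Write the singular value decomposition $A_n=\sum_k\lambda_{k,n}x_{k,n}y_{k,n}^T$. After extraction, $\lambda_{k,n}\to\lambda_k$ for every $k$. Put $I=\{k:\lambda_k>0\}$ and $\sigma^2=1-\sum\lambda_k^2$. After a second extraction, $x_{k,n}\to x_k$ and $y_{k,n}\to y_k$ weakly in $\ell^2$ for all $k\in I$.

From $\lambda_{k,n}x_{k,n}=A_ny_{k,n}$ we get
\begin{equation}\label{coord}
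|x_{k,n}(i)|\le\lambda_{k,n}^{-1}\min\big(i^{-1/2},\delta(A_n)\big).
\end{equation}
Hence, for $k,l\in I$, the vectors $\tilde x_{k,n}=x_{k,n}-x_k$ satisfy
\[
|\tilde x_{k,n}|_\infty\to0,\qquad\langle\tilde x_{k,n},\tilde x_{l,n}\rangle\to\mathbf 1_{k=l}-\langle x_k,x_l\rangle .
\]
The limiting matrix is positive semidefinite. It is therefore the Gram matrix of some vectors $x_k^-$ supported on the negative integers. The vectors $x_k+x_k^-$, $k\in I$, are then orthonormal. Define $\tilde y_{k,n}$ and $y_k^-$ in the same way, and set
\[
M=\sum_{k\in I}\lambda_k(x_k+x_k^-)(y_k+y_k^-)^T .
\]
We have $\|M\|_2^2+\sigma^2=1$.

Choose $k_n\to\infty$ so slowly that $\sum_{k\le k_n}(\lambda_{k,n}-\lambda_k)^2\to0$, and let
\[
N_n=\sum_{k>k_n}\lambda_{k,n}x_{k,n}y_{k,n}^T .
\]
Then $\|N_n\|\le k_n^{-1/2}$ and $\|N_n\|_2\to\sigma$.

Fix integers $m$ and $L$. Denote by $x^{\le L}$ and $x^{>L}$ the restrictions of a vector $x$ to $\{1,\dots,L\}$ and to $\{L+1,\dots\}$. Let $N_n^L$ be $N_n$ with its first $L$ rows and columns set to zero, so that $\|N_n-N_n^L\|_2\le\sqrt{2L}\,\|N_n\|\to0$. Put
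\begin{align*}
A_n^{m,L}&=\sum_{k\in I,\,k\le m}\lambda_k(x_k^{\le L}+\tilde x_{k,n}^{>L})(y_k^{\le L}+\tilde y_{k,n}^{>L})^T+N_n^L,\\
M^{m,L}&=\sum_{k\in I,\,k\le m}\lambda_k(x_k^{\le L}+x_k^-)(y_k^{\le L}+y_k^-)^T .
\end{align*}
Proposition \ref{core} applies to $N_n^L$, $\tilde x_{k,n}^{>L}$ and $\tilde y_{k,n}^{>L}$. The corresponding processes are independent of $(R_i,C_i)_{i\le L}$, and they converge jointly to $\sigma\Wt$, $\xi[x_k^-]$ and $\eta[y_k^-]$. These limits are continuous, so in a Skorokhod representation the convergence is uniform. We may thus add the fixed processes $\xi[x_k^{\le L}]$, $\eta[y_k^{\le L}]$ and take products, which gives
\[
Z_{A_n^{m,L}}\convlaw Z_{M^{m,L}}+\sigma\Wt .
\]

Next, $x_{k,n}-x_k^{\le L}-\tilde x_{k,n}^{>L}=x_k^{>L}+\tilde x_{k,n}^{\le L}$, and the norm of this vector tends to $|x_k^{>L}|$ as $n\to\infty$. The same holds for $y$. Consequently
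\[
\limsup_L\limsup_n\|A_n-A_n^{m,L}\|_2^2\le\sum_{k>m}\lambda_k^2,\qquad\lim_L\|M-M^{m,L}\|_2^2=\sum_{k>m}\lambda_k^2 .
\]
Let $m\to\infty$, with $L=L(m)$ large enough. By \eqref{max} and \cite[Thm.~3.2]{Bil}, $Z_{A_n}\convlaw Z_M+\sigma\Wt$. This proves (1).

\subsubsection{The convergence criterion}
For $\pi\in\mathcal P_p$ and $\mathbf s\in[0,1]^p$, let $\kappa_\pi(\mathbf s)$ be the product, over the blocks $b$ of $\pi$, of the joint cumulants of $(\mathbf 1_{R_1\le s_e})_{e\in b}$. The $\xi_i$ are independent and centered, and so are the $\eta_j$. The moment-cumulant formula therefore gives
\begin{equation}\label{moments}
\E\prod_{e=1}^pZ_A(s_e,t_e)=\sum_{\pi,\pi'\in\mathcal P_p}\kappa_\pi(\mathbf s)\kappa_{\pi'}(\mathbf t)S_{\pi,\pi'}(A).
\end{equation}
Limit points have no fixed discontinuities. By \eqref{khin}, the joint moments of $Z_{A_n}$ converge along any convergent subsequence to those of the limit. Again by \eqref{khin}, the marginals of the limit have exponential moments, so they are determined by their moments. If all $S_{\pi,\pi'}(A_n)$ converge, there is thus only one limit point.

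For the converse, we check that the functions $\kappa_\pi$ are linearly independent. For any partition $\gamma$ of $\{1,\dots,p\}$, let $\mu_\gamma(\mathbf s)=\prod_{b\in\gamma}\min_{e\in b}s_e$. This is the distribution function of a random vector whose coordinates are uniform, equal within each block, and independent across blocks. These laws are mutually singular, so the $\mu_\gamma$ are linearly independent. Now $\kappa_\pi$ equals $\mu_\pi$ plus a combination of the $\mu_\gamma$ with $\gamma$ strictly finer than $\pi$, and the claim follows by triangularity.

By \eqref{moments}, each $S_{\pi,\pi'}(A)$ is then a finite linear combination of joint moments of $Z_A$, with points and coefficients which do not depend on $A$. If $Z_{A_n}$ converges, so does $S_{\pi,\pi'}(A_n)$, and its limit depends only on the limiting law. This proves (2).

\subsubsection{Continuous and Gaussian limits}
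If $\delta(A_n)\to0$, then \eqref{coord} and its analogue for $y$ give $x_k=y_k=0$. The families $(x_k^-)$ and $(y_k^-)$ are then orthonormal, so the limit point found above has the law \eqref{cont}. This proves both sufficiency statements in (3).

Suppose that $Z_{A_n}$ converges to a continuous process. The largest jump of $s\mapsto Z_{A_n}(s,\frac12)$ then tends to $0$ in probability. The jump at $R_i$ is $\sum_ja_{ij}\eta_j(\frac12)$. By the Paley--Zygmund inequality, its modulus is at least a quarter of the norm of the $i$-th row, with probability at least $c$. The same holds for columns, so $\delta(A_n)\to0$. By (2), $\sum_k\lambda_{k,n}^{2q}=\Tr(A_nA_n^T)^q$ converges. Since $\lambda_{k,n}^2\le1/k$, dominated convergence shows that all subsequential limits $(\lambda_k)$ have the same sums $\sum_k\lambda_k^{2q}$, $q\ge2$. Being nonincreasing, they coincide.

If the limit is Gaussian, it is $\Wt$, by convergence of the first two moments. The sequence $n^{-1/2}\mathrm{Id}_n$ leads to the same limit. By the last assertion in the proof of (2), $\Tr(A_nA_n^T)^2$ has the same limit as $\Tr(n^{-2}\mathrm{Id}_n)=1/n$. Hence $\|A_n\|\to0$.

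\subsubsection{Construction of unitary matrices}
We first find $n\times n$ matrices $A_n$ with zero row and column sums such that $\|A_n\|_2=1$ and $Z_{A_n}\convlaw Z_M+\sigma\Wt$. By \eqref{max} and a diagonal argument, we may assume that $M=(m_{ij})$ is supported on $|i|,|j|\le L$.

For large $n$ and $1\le i\le L$, let $v_i=e_i$. Let $v_{-1},\dots,v_{-L}$ be the normalized indicator vectors of disjoint subsets of $\{L+1,\dots,n\}$ of size $\lfloor\sqrt n\rfloor$. Put
\[
A'_n=\sum_{i,j}m_{ij}v_iv_j^T+\sigma n^{-1/2}\diag(\mathbf 1_{L<i\le n}).
\]
Then $\|A'_n\|_2\to1$. As in the proof of (1), Proposition \ref{core} gives $Z_{A'_n}\convlaw Z_M+\sigma\Wt$. Moreover $|A'_n\mathbf e|+|(A'_n)^T\mathbf e|\to0$. Hence $(1-\mathbf e\mathbf e^T)A'_n(1-\mathbf e\mathbf e^T)$ differs from $A'_n$ by $o(1)$ in Frobenius norm. After normalization it provides $A_n$.

For $n$ prime, Lemma \ref{lprime} gives $\varepsilon_n>0$ and $U\sn\in\mathbb U(n)$ with $V=\varepsilon_nA_n$. Then $\mathcal V\sn/\|V\|_2=Z_{A_n}$, which proves (4). \qed

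\subsection{Proof of Corollary \ref{haar}}
Fix a realization for which the conclusions of Lemma \ref{lhaar} hold. Proposition \ref{core}, applied to the vector $(\sqrt n|U_{i1}|^2)_i$, gives \eqref{c1}. Since $n\rho_n=1+\|V\|_2^2$ is bounded, Theorem \ref{first} gives \eqref{c2}. Finally, \eqref{c3} follows from \eqref{anova} and Proposition \ref{core} with $N_n=V$ and $x_{1,n}=y_{1,n}=\mathbf e$. \qed

\section{Moments}

\subsection{Bilinear forms}
Khintchine's inequality for bounded centered variables gives $\|\xi[x](s)\|_{L^p}\le K\sqrt p\,|x|$ for $p\ge2$. Apply it to the rows, use Minkowski's inequality in $L^{p/2}$, and apply it to the columns. For a finite matrix $A$ this yields
\begin{equation}\label{khin}
\|Z_A(s,t)\|_{L^p}\le Kp\,\|A\|_2 .
\end{equation}

\begin{lem}\label{lmax}
Let $S(s)=\sum_{i\in\mathbb Z^*}\xi_i(s)v_i$, where finitely many $v_i$ are nonzero and they belong to a normed space. For $p\ge2$, $0<h\le\frac12$ and $0\le u\le1-h$,
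\begin{gather}
\E\sup_{0\le s\le h}\|S(u+s)-S(u)\|^p\le4^p\,\E\|S(h)\|^p,\label{doob1}\\
\E\sup_{0\le s\le1}\|S(s)\|^p\le2\cdot4^p\,\E\|S(\tfrac12)\|^p.\label{doob2}
\end{gather}
Consequently \eqref{max} holds.
\end{lem}

\begin{proof}
For both signs of $i$, the process $(\xi_i(u+s)-\xi_i(u))_{s\le h}$ has the law of $(\xi_i(s))_{s\le h}$, and $\xi_i(s)/(1-s)$ is a martingale on $[0,1)$. So $\|S(s)\|/(1-s)$ is a submartingale. Doob's inequality gives \eqref{doob1}, since $p/(p-1)\le2$ and $1/(1-h)\le2$. The reversed process $-\xi_i((1-s)-)$ has the law of $\xi_i$. Treating the two halves of $[0,1]$ separately, we get \eqref{doob2}.

The first bound in \eqref{max} is \eqref{doob2} with $p=2$. For $Z_M$, condition on $(\eta_j)$ and apply \eqref{doob2} to $v_i=\sum_jm_{ij}\eta_j$, with the uniform norm. Then condition on $(\xi_i)$ and apply it in the variable $t$. We obtain
\[
\E\|Z_M\|_\infty^2\le32^2\,\E Z_M(\tfrac12,\tfrac12)^2 ,
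\]
and $\E Z_M(\frac12,\frac12)^2=\|M\|_2^2/16$.
\end{proof}

\begin{lem}\label{lmod}
For $m\ge2$, let $\Pi_m$ replace each argument $s$ of a function by $\lfloor ms\rfloor/m$. For a finite vector $x$ and a finite matrix $A$,
\begin{gather*}
\E\|\xi[x]-\Pi_m\xi[x]\|_\infty^4\le K\big(m^{-1}|x|^4+|x|_\infty^2|x|^2\big),\\
\E\|Z_A-\Pi_mZ_A\|_\infty^4\le K\big(m^{-1}\|A\|_2^4+\delta(A)^2\|A\|_2^2\big).
\end{gather*}
\end{lem}

\begin{proof}
Let $h=1/m$. Since $\E\xi_i(h)^4\le\E\xi_i(h)^2\le h$ for $i\ge1$,
\begin{equation}\label{fourth}
\E\,\xi[x](h)^4\le3h^2|x|^4+h\sum_ix_i^4 .
\end{equation}
Summing \eqref{doob1} over the $m$ intervals gives the first bound.

For the second, \eqref{doob1} in $s$ and \eqref{doob2} in $t$ give
\[
\E\sup_{s,t}\big|Z_A(s,t)-Z_A(\lfloor ms\rfloor/m,t)\big|^4\le Km\,\E Z_A(h,\tfrac12)^4 .
\]
Use \eqref{fourth} conditionally, with $x_i=\sum_ja_{ij}\eta_j(\frac12)$. We have $\E x_i^4\le K(\sum_ja_{ij}^2)^2$. Hence $\E|x|^4\le K\|A\|_2^4$ and $\sum_i\E x_i^4\le K\delta(A)^2\|A\|_2^2$. The discretization of $t$ is handled symmetrically.
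\end{proof}

\subsection{Alternating products}
Let $\phi$ be a bounded complex function of finitely many independent variables. Let $\phi^{(a)}$ be its value when the $a$-th variable is replaced by an independent copy. For $p\ge2$,
\begin{equation}\label{ES}
\|\phi-\E\phi\|_{L^p}\le K_p\Big\|\Big(\sum_a|\phi-\phi^{(a)}|^2\Big)^{1/2}\Big\|_{L^p}.
\end{equation}
This form of the Efron--Stein inequality follows from \cite[Thm.~2]{BBLM} and Jensen's inequality. As is usual for random matrices, we combine it with rank one perturbation formulas.

\begin{lem}\label{lalt}
Let $U\in\mathbb U(n)$, $s,t\in[0,1]$, $X=\pp_s-s$ and $Y=\qq_t-t$. For every $l\ge1$,
\[
\big|\E\Tr(XY)^l\big|+\Var\Tr(XY)^l\le K^l\,n\rho_n .
\]
\end{lem}

\begin{proof}
We have $\|X\|,\|Y\|\le1$. Let $|z|\le r\le1/8$, where $r$ will be an absolute constant, and set
\[
\Gamma=Y(1-zXY)^{-1}=(1-zYX)^{-1}Y .
\]
Then $\|\Gamma\|\le2$ and $\Gamma=Y+zYX\Gamma$. If the entry $X_{aa}$ is changed by $\theta$, with $|\theta|\le1$, then $\Gamma$ becomes
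\begin{equation}\label{rankone}
\Gamma'=\Gamma+\frac{z\theta}{1-z\theta\Gamma_{aa}}\Gamma e_ae_a^T\Gamma,\qquad\text{so that}\quad|\Gamma'_{ik}-\Gamma_{ik}|\le2r|\Gamma_{ia}||\Gamma_{ak}| .
\end{equation}
For a matrix $A$ put
\[
\psi(A)=\sum_i|A_{ii}|^2+\sum_{i,k}|A_{ik}|^4 .
\]
We bound $\E\psi(\Gamma)$ in terms of itself, using the decomposition
\[
\Gamma=Y+(\Gamma-\overline\Gamma)+(\overline\Gamma-Y),\qquad\overline\Gamma=\E[\Gamma\mid Y].
\]

\emph{First term.} Since $Y_{ik}=\sum_jU_{ij}\overline{U_{kj}}\,\eta_j(t)$, we have $\E|Y_{ii}|^2\le\sum_j|U_{ij}|^4$ and $\E|Y_{ik}|^4\le K((PP^T)_{ik})^2$. As $\|PP^T\|_2\le\|P\|_2$, this gives
\[
\E\psi(Y)\le Kn\rho_n .
\]

\emph{Second term.} Let $H=(|\Gamma_{ik}|^2)$. Its row and column sums are at most $4$, so $\|H\|\le4$. Also $\|H\|_2^2\le\psi(\Gamma)$. Apply \eqref{ES} conditionally on $Y$, with $p=2$ and $p=4$, and use \eqref{rankone}:
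\begin{gather*}
\E\sum_i|\Gamma_{ii}-\overline\Gamma_{ii}|^2\le Kr^2\,\E\sum_{i,a}H_{ia}H_{ai}\le Kr^2\,\E\|H\|_2^2,\\
\E\sum_{i,k}|\Gamma_{ik}-\overline\Gamma_{ik}|^4\le Kr^4\,\E\|H^2\|_2^2\le Kr^4\,\E\|H\|_2^2 .
\end{gather*}
Thus $\E\psi(\Gamma-\overline\Gamma)\le Kr^2\,\E\psi(\Gamma)$.

\emph{Third term.} We have $\overline\Gamma-Y=zYQ$, with $Q=\E[X\Gamma\mid Y]$. Let $\Gamma'$ be obtained by setting $X_{aa}$ to zero. Then $\E[X_{aa}\Gamma'_{ak}\mid Y]=0$, and \eqref{rankone} gives
\begin{equation}\label{Q}
|Q_{ak}|\le2r\,\E\big[|\Gamma_{aa}||\Gamma_{ak}|\bigm|Y\big].
\end{equation}
By Jensen's inequality, $\E\|Q\|_2^2\le16r^2\,\E\sum_a|\Gamma_{aa}|^2$. The entries of $\overline\Gamma-Y$ have modulus at most $3$, so
\[
\E\psi(\overline\Gamma-Y)\le10\,\E\|\overline\Gamma-Y\|_2^2\le160r^4\,\E\psi(\Gamma).
\]

Altogether, $\E\psi(\Gamma)\le Kn\rho_n+Kr^2\,\E\psi(\Gamma)$, with $K$ independent of $r$. We fix $r$ so small that $Kr^2\le1/2$, and conclude that
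\begin{equation}\label{diag}
\E\sum_a|\Gamma_{aa}|^2\le\E\psi(\Gamma)\le Kn\rho_n .
\end{equation}

By \eqref{Q} and \eqref{diag}, $|\E\Tr X\Gamma|\le Kn\rho_n$. Since $\Tr X\Gamma=\sum_{l\ge1}z^{l-1}\Tr(XY)^l$, Cauchy's formula on $|z|=r$ gives the bound on the means.

For the variances, consider
\[
\Lambda(z)=\sum_{l\ge1}\frac{z^l}l\Tr(XY)^l,\qquad e^{-\Lambda(z)}=\det(1-zXY).
\]
Changing $X_{aa}$ by $\theta$ multiplies the determinant by $1-z\theta\Gamma_{aa}$. By analyticity in $z$, it changes $\Lambda$ by the principal value of $-\log(1-z\theta\Gamma_{aa})$, whose modulus is at most $2r|\Gamma_{aa}|$. By \eqref{diag}, the variables $R_a$ contribute at most $Kn\rho_n$ to $\E\sum_a|\Lambda-\Lambda^{(a)}|^2$. The same is true of the variables $C_a$: conjugation by $U$ exchanges the roles of $X$ and $Y$ and replaces $U$ by $U^*$, which does not change $\rho_n$. Hence $\E|\Lambda-\E\Lambda|^2\le Kn\rho_n$ by \eqref{ES}. Cauchy's formula ends the proof.
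\end{proof}

\subsection{Increments of linear statistics}
Let $U\in\mathbb U(n)$ be fixed. For $w=(s,t)$ and $w'=(s',t')$, let
\[
\nu=\|\pp_s-\pp_{s'}\|_2^2+\|\qq_t-\qq_{t'}\|_2^2
\]
be the number of rows and columns selected at exactly one of these two points. Selecting one more row adds to $\qq\pp\qq$ a positive matrix of trace at most $1$. No ordered eigenvalue decreases, and their sum increases by at most $1$. The same holds for a column and $\pp\qq\pp$. Thus, for real or complex $f\in C^1$, each such change moves $\Tr f(\qq\pp\qq)$ by at most $\|f'\|_\infty$. With \eqref{ES}, this gives
\begin{gather}
|\mathcal T\sn_w(f)-\mathcal T\sn_{w'}(f)|\le\|f'\|_\infty\,\nu,\label{lip}\\
\|\mathcal X\sn_w(f)\|_{L^p}\le K_p\|f'\|_\infty.\label{apriori}
\end{gather}

\begin{lem}\label{lincr}
Let $f(0)=0$ and let $f'$ be H\"older of exponent $\alpha\in(0,1]$. If $p\ge2$ and $h=|w-w'|_\infty\ge1/n$, then
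\[
\|\mathcal X\sn_w(f)-\mathcal X\sn_{w'}(f)\|_{L^p}\le K_{p,f}\,h^{\alpha/48}.
\]
\end{lem}

\begin{proof}
Let $z\in\mathbb C$ be at distance $\varepsilon\in(0,1]$ from $[0,1]$. Write $\pp=\pp_s$, $\qq=\qq_t$ and
\[
\rr=(z-\qq\pp\qq)^{-1},\qquad u_a=(\qq\rr^2\qq)_{aa},\qquad v_a=(\qq\rr\qq)_{aa}.
\]
Primes denote the same quantities at $w'$. We first apply \eqref{ES} to $\Delta=\Tr\rr-\Tr\rr'$.

Replace $R_a$ by an independent copy. If $R_a$ or its copy lies between $s$ and $s'$, then $\Delta$ changes by at most $2\varepsilon^{-2}$. Otherwise $\pp$ and $\pp'$ both change by the same matrix $\theta e_ae_a^T$, with $\theta\in\{0,\pm1\}$. In that case $\Tr\rr$ changes by $\theta u_a/(1-\theta v_a)$. If $\hat v_a$ is the new value of $v_a$, then $(1-\theta v_a)^{-1}=1+\theta\hat v_a$, which has modulus at most $2/\varepsilon$. Since $|u'_a|\le\varepsilon^{-2}$, the change in $\Delta$ is at most
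\[
2\varepsilon^{-1}|u_a-u'_a|+4\varepsilon^{-4}|v_a-v'_a| .
\]
The resolvent identity gives $\|\rr-\rr'\|_2\le3\varepsilon^{-2}\sqrt\nu$. Therefore
\[
\sum_a|u_a-u'_a|^2\le K\varepsilon^{-6}\nu,\qquad\sum_a|v_a-v'_a|^2\le K\varepsilon^{-4}\nu .
\]
The columns are treated in the same way, with $\pp\qq\pp$ and the basis $(Ue_a)$. The sum of the squares of all the changes is thus at most $K\varepsilon^{-12}(\nu+\hat\nu)$, where $\hat\nu$ is the value of $\nu$ for the independent copies. Both $\nu$ and $\hat\nu$ are sums of two binomial variables of mean at most $nh$, and $nh\ge1$. Hence
\begin{equation}\label{res}
\|\Delta-\E\Delta\|_{L^p}\le K_p\,\varepsilon^{-6}\sqrt{nh}.
\end{equation}

Let $q$ be a polynomial of degree at most $k$, with $q(0)=0$. By Markov's inequality, $\|q^{(j)}\|_\infty\le(2k^2)^j\|q\|_\infty$ on $[0,1]$. So $|q|\le e^2\|q\|_\infty$ on the curve at distance $\varepsilon=k^{-2}$ from $[0,1]$. Integrating along this curve and using \eqref{res}, we get
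\[
\|\mathcal X\sn_w(q)-\mathcal X\sn_{w'}(q)\|_{L^p}\le K_p\,k^{12}\|q\|_\infty\sqrt h .
\]
By Jackson's theorem we can choose $q$ with $\|f'-q'\|_\infty\le K_fk^{-\alpha}$, and then $\|q\|_\infty\le K_f$. Applying \eqref{apriori} to $f-q$, we bound the quantity in the lemma by $K_{p,f}(k^{-\alpha}+k^{12}\sqrt h)$. It remains to take $k=\lceil h^{-1/48}\rceil$.
\end{proof}

\subsection{Haar matrices}

\begin{lem}\label{lhaar}
In the setting of Corollary \ref{haar}, let $x_n=(\sqrt n|U_{i1}|^2)_{i\le n}$. Almost surely,
\[
|x_n|_\infty\to0,\qquad|x_n|^2\to1+\beta'^{-1},\qquad\|V\|\to0,\qquad\|V\|_2^2\to\beta'^{-1}.
\]
\end{lem}

\begin{proof}
The vector $(|U_{i1}|^2)_i$ has the law of $(\mathbf g_i/\sum_j\mathbf g_j)_i$, where the $\mathbf g_i$ are independent gamma variables of parameter $\beta'$. In particular $\E|U_{11}|^{2k}\le K_kn^{-k}$, so $\E|x_n|_\infty^6\le Kn^{-2}$. Also $|x_n|^2$ has the law of $(n^{-1}\sum\mathbf g_i^2)/(n^{-1}\sum\mathbf g_i)^2$. By the fourth moment bound for these two averages, it deviates from $1+\beta'^{-1}$ by a fixed amount with probability $O(n^{-2})$. The first two limits follow from the Borel--Cantelli lemma.

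Next, $\E\|V\|_2^2=n^2\Var|U_{11}|^2=(n-1)/(n\beta'+1)\to\beta'^{-1}$, and
\[
\E\|V\|^4\le\E\Tr(VV^T)^2=n^2(n-1)^2\,\E(V_{11}V_{12}V_{21}V_{22})+O(n^{-1}).
\]
The right side tends to $0$, as shown in \cite[Sec.~5]{DR2}. Indeed, the four entries $\sqrt n\,U_{ij}$, $i,j\le2$, converge to independent standard real or complex Gaussian variables, and their moments are bounded.

The map $U\mapsto V$ is $2$-Lipschitz for the Frobenius norm, and $V$ has the same law under $\mathbb O(n)$ and $\mathbb{SO}(n)$. For $n\ge3$, any $2$-Lipschitz function $\phi$ on $\mathbb U(n)$ or $\mathbb{SO}(n)$ satisfies $\PP(|\phi-\E\phi|>\varepsilon)\le2e^{-cn\varepsilon^2}$, by \cite[Thm.~5.17]{Mec}. Apply this to $\|V\|$ and $\|V\|_2$. Their variances tend to $0$, so their means tend to $0$ and $\beta'^{-1/2}$ respectively. The Borel--Cantelli lemma gives the last two limits.
\end{proof}

\section{Appendix: Unitary matrices near the DFT matrix}

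The following fact is known: it comes from the vanishing of the defect of Fourier matrices of prime order \cite{BEKTZ,TZ}. We include the short proof.

\begin{lem}\label{lprime}
Let $n$ be prime. Every sufficiently small real $n\times n$ matrix with zero row and column sums equals $(|U_{jk}|^2-n^{-1})_{j,k}$ for some $U\in\mathbb U(n)$.
\end{lem}

\begin{proof}
The map $U\mapsto V$ takes its values in the space $\mathcal H$ of real matrices with zero row and column sums. It vanishes at $U_0=(n^{-1/2}\omega^{jk})_{j,k\in\mathbb Z/n\mathbb Z}$, where $\omega$ is a primitive $n$-th root of unity. By the submersion theorem, it suffices to show that its differential at $U_0$ is onto $\mathcal H$.

For $\Theta$ skew-Hermitian, the derivative of $V_{jk}$ along $e^{\varepsilon\Theta}U_0$ is
\[
\frac2n\,\mathrm{Re}\sum_l\Theta_{jl}\,\omega^{(l-j)k}.
\]
Let $b\in\mathcal H$ be orthogonal to all these derivatives, and put $\hat b_j(d)=\sum_kb_{jk}\omega^{dk}$. For $d\ne0$, choose $\Theta_{j,j+d}=\theta$, $\Theta_{j+d,j}=-\bar\theta$, and all other entries zero. We get $\mathrm{Re}\,[\theta(\hat b_j(d)-\hat b_{j+d}(d))]=0$ for all $\theta\in\mathbb C$. Since $d$ generates $\mathbb Z/n\mathbb Z$, $\hat b_j(d)$ does not depend on $j$. Also $\hat b_j(0)=0$. All rows of $b$ are therefore equal. Its column sums vanish, so $b=0$.
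\end{proof}

\end{document}
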